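\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{lmodern}

\newcommand{\step}[1]{\par\medskip\noindent{\bf #1} }
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Polynomial systems with global bounded Koopman embeddings are super-linearizable}
\author{Claude}
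\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Koopman embedding represents the trajectories of a nonlinear system as linear projections of those of a linear system, in general with infinitely many hidden observables. We show that if a polynomial system on $\R^n$ has such an embedding in a Banach space, valid for all initial states and with a bounded generator, then it has a finite-dimensional one. This follows from a dichotomy that holds for every polynomial vector field and every polynomial output. Either the iterated Lie derivatives of the output span a finite-dimensional space, or their degrees grow linearly along a subsequence and, for most large initial states, the exponential type of the output is at least a positive power of the size of the state. In particular, a polynomial vector field is super-linearizable if and only if its trajectories are entire functions of uniformly bounded exponential type.
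\end{abstract}

\section{Introduction}

Carleman~\cite{carleman} and Koopman~\cite{koopman} showed that a nonlinear system becomes linear once enough functions of the state, called observables, are adjoined to it. When finitely many suffice, the system is {\em super-linearizable}. A polynomial system needs only finitely many {\em visible} observables, which are those that occur in the equations for the original state~\cite{visible}. The difficulty lies with the {\em hidden} observables, which arise by repeated differentiation. Belabbas~\cite{canonical} obtained a canonical form for polynomial systems with one visible observable whose super-linearization is {\em balanced}, meaning that no hidden observable has a larger degree than the visible one.

We ask what lies between this balanced situation and the unrestricted Carleman hierarchy. Can the degrees of the hidden observables be unbounded and yet grow slowly? Can a system need infinitely many hidden observables, and yet have a linear model with a {\em bounded} generator? Such a model would share many properties of a finite-dimensional one: it would have a norm-convergent exponential series, a compact spectrum and a finite sampling rate~\cite{zeng}.

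It is known that super-linearizability of a vector field amounts to the finite dimensionality of the span of the iterated Lie derivatives of the state~\cite{levine,chen}. For polynomial vector fields, this holds exactly when the flow is polynomial in the initial state~\cite{bass,coomes}; see also~\cite{jungers}. A graph-theoretic sufficient condition is given in~\cite{chen}, and finite-dimensional embeddings of systems with inputs are studied in~\cite{shang,katayama}. On the infinite-dimensional side, Ishikawa~\cite{ishikawa} showed that boundedness of a composition operator on suitable function spaces restricts the periodic points of the underlying map, and deduced rigidity theorems in dimensions one and two. To our knowledge, neither of the two questions above has been answered.

We work with polynomial control systems
\begin{equation}\label{eq:sys}
\dot x=f(x)+ug(x),\qquad x\in\R^n.
\end{equation}
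As an example, let $J$ be the rotation of $\R^2$ by a right angle, and consider
\begin{equation}\label{eq:ex}
\dot x=|x|^2Jx .
\end{equation}
The functions $z_k=|x|^{2k}J^kx$ satisfy $z_0=x$ and $\dot z_k=z_{k+1}$. The entries of $z_1$ are visible, those of $z_2,z_3,\ldots$ are hidden, and the hierarchy never closes. Three features of this example stand out.
\begin{enumerate}
\item The degrees of the hidden observables grow {\em linearly}.
\item The frequency of a trajectory grows like a {\em power} of its initial state.
\item No linear system with a {\em bounded} generator reproduces all trajectories.
\end{enumerate}

We prove that these features, suitably formulated, are shared by {\em every} polynomial vector field that is not super-linearizable. Both questions thus have a negative answer, and we obtain a necessary and sufficient condition for super-linearizability in terms of the growth of the trajectories in complex time. We assume nothing about the dimension, the degree, the equilibria or the number of visible observables.

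\section{Preliminaries}

We write $(f,g)$ for the system~\eqref{eq:sys}, $e^{tf}x$ for the local flow of $f$, and $\cL_fh=\frac{\partial h}{\partial x}f$. We set $\deg 0=0$. For a polynomial $h$, the {\em type} of $h$ at $x$ is
$$
\tau_h(x):=\limsup_{k\to\infty}|\cL_f^kh(x)|^{1/k}\in[0,\infty].
$$
It is finite exactly when $t\mapsto h(e^{tf}x)$ extends to an entire function of exponential type, and it is then the type of that function. By the Paley--Wiener--Schwartz theorem, a bounded signal with Fourier transform supported in $[-\omega,\omega]$ has type at most $\omega$. We let $\cE$ be the ring of entire functions of exponential type zero, that is, of series $\sum c_ks^k/k!$ with $|c_k|^{1/k}\to0$. It is stable under differentiation.

Let $\|p\|_R$ be the maximum of $|p|$ on the complex polydisc of radius $R$. If $E\subseteq[-R,R]^n$ has relative volume at least $\lambda>0$, then every real polynomial $p$ satisfies
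\begin{equation}\label{eq:remez}
\|p\|_{2R}\le 5^{n\deg p}\max_{[-R,R]^n}|p|\le (4n5^n/\lambda)^{\deg p}\sup_E|p|.
\end{equation}
The first inequality is Bernstein's, applied in each variable, and the second is the Remez inequality of~\cite{brudnyi}. We also use Hartogs' lemma~\cite{hormander} in the following form: if a sequence of plurisubharmonic functions is locally uniformly bounded above and tends pointwise to $-\infty$, then it does so locally uniformly.

Valuations are written multiplicatively and may have any rank. The {\em Gauss norm} of a polynomial over a valued field is the largest absolute value of its coefficients; it is multiplicative. The valuation ring of an algebraically closed field is henselian, so Hensel's lemma in several variables applies to it.

\section{Statement of the main results}

We start by allowing infinitely many observables in the definition used in~\cite{canonical}.

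\begin{definition}[Bounded embedding]\label{def:bounded}
A {\em global bounded embedding} of $(f,g)$ consists of a real Banach space $Z$, bounded linear maps $A_\ell:Z\to Z$ and $\Pi:Z\to\R^n$, vectors $B_\ell,E_\ell\in Z$ and a map $\iota:\R^n\to Z$, with the following property. For every $x_0\in\R^n$ and every constant control $u$, the solution of
$$
\dot z=A_\ell z+B_\ell u+E_\ell,\qquad z(0)=\iota(x_0),
$$
satisfies $\Pi z(t)=e^{t(f+ug)}x_0$ for small $t\ge0$.
\end{definition}

No regularity is required of $\iota$. A {\em super-linearization} is the special case in which $Z$ is a Euclidean space, $\iota(x)=(x,p(x))$ with smooth observables $p$, $\Pi$ is the projection onto $x$, and the identity holds for all controls and times. We recall the known criterion.

\begin{theorem}[\cite{levine}, Remark~1 in~\cite{chen}]\label{th:known}
The system $(f,0)$ is super-linearizable if and only if the functions $\cL_f^kx_i$, for $k\ge0$ and $1\le i\le n$, span a finite-dimensional space.
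\end{theorem}

Our first result describes what happens when such a span is infinite-dimensional. It applies to any polynomial output, whether or not the output determines the state.

\begin{theorem}\label{th:gap}
Let $f$ be a polynomial vector field on $\R^n$ and let $h$ be a real polynomial. Assume that $\Span\{\cL_f^kh: k\ge0\}$ is infinite-dimensional. Then there exists $\alpha>0$ such that
\begin{enumerate}
\item $\deg\cL_f^kh\ge\alpha k$ for infinitely many $k$;
\item for all large $R$, we have $\tau_h\ge R^\alpha$ on $[-R,R]^n$ outside a set of relative volume at most $R^{-\alpha}$.
\end{enumerate}
\end{theorem}

If the span is finite-dimensional, both the degrees and $\tau_h$ are bounded. Theorem~\ref{th:gap} is thus a dichotomy. It yields our main result.

\begin{theorem}\label{th:main}
A polynomial system $(f,g)$ has a global bounded embedding if and only if it is super-linearizable, and the observables can then be chosen polynomial. When $g=0$, this is also equivalent to each of the following conditions:
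\begin{enumerate}
\item the types $\tau_{x_1},\ldots,\tau_{x_n}$ are bounded on $\R^n$;
\item $\deg\cL_f^kx_i=o(k)$ for $1\le i\le n$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:spaces}
Let $f$ be a polynomial vector field on $\R^n$.
\begin{enumerate}
\item Suppose that $\cL_f$ is a bounded operator on a real Banach space of smooth functions on $\R^n$ with continuous point evaluations. Then every polynomial in that space lies in a finite-dimensional $\cL_f$-invariant subspace.
\item Suppose that $f$ is complete, that $h$ is a polynomial, and that each signal $t\mapsto h(e^{tf}x)$, $x\in\R^n$, is bounded with Fourier transform supported in one fixed interval $[-\omega,\omega]$. Then these signals are trigonometric polynomials with frequencies in one fixed finite set.
\end{enumerate}
\end{corollary}

The three hypotheses of Theorem~\ref{th:main} are all needed. First, the embedding must be {\em global}: on the unit disc, the map $\iota(x)=(\cL_f^kx)_{k\ge0}$ embeds~\eqref{eq:ex} in $\ell^\infty$, with the shift as generator. Second, the vector field must be {\em polynomial}: the same formula gives a global bounded embedding of $\dot x=Jx/(1+|x|^2)$, which is not super-linearizable by Theorem~\ref{th:known}. Third, the generator must be {\em bounded}: sending $x$ to its trajectory embeds~\eqref{eq:ex} in the strongly continuous translation group on bounded uniformly continuous functions.

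The results also have no analogue for a single trajectory. The system $\dot x_1=x_2$, $\dot x_2=-x_1-x_2x_3$, $\dot x_3=-x_3^2$ has a trajectory along which $x_1$ is the Bessel function $J_0(t+1)$, which has type one and is not an exponential polynomial. The proof has to use the dependence on the initial state.

\section{Proof of the main results}

We write $h_k=\cL_f^kh$. Theorem~\ref{th:gap} will be deduced from the following Proposition, which provides initial states $\gamma(\eps)$ whose outputs vary on the fast time scale $\eps^m$.

\begin{proposition}\label{prop:arc}
Under the assumptions of Theorem~\ref{th:gap}, there exist a $\C^n$-valued meromorphic germ $\gamma$ at $\eps=0$, integers $m\ge1$ and $j$, and an operator $\Lambda\in\{\mathrm{id},\partial/\partial x_1,\ldots,\partial/\partial x_n\}$ such that the coefficient $c_k$ of $\eps^j$ in $\eps^{mk}(\Lambda h_k)(\gamma(\eps))$ satisfies
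$$\limsup_{k\to\infty}|c_k|^{1/k}>0.$$
\end{proposition}

We need five lemmas. Lemmas~\ref{lem:alg}--\ref{lem:poles} show that the poles of all the $h_k/h$ are controlled by finitely many rational functions, namely logarithmic derivatives and coefficients of the variational equation. Lemma~\ref{lem:small} shows that such functions are small on average along solutions of type zero. A maximum principle at infinity then gives the Proposition.

Several ideas have precedents. Lemma~\ref{lem:stable} is a weak local uniformization, in any dimension, for a special class of vector fields; compare~\cite{cano} in dimension three. Its hypothesis is modelled on Fuchs' condition for the linearized equation, as in~\cite{malgrange}, and its induction was suggested by the stratifications of~\cite{halupczok}. Estimating the coefficients of a linear equation by logarithmic derivatives of its solutions goes back to Wittich and Frei; see~\cite{laine}. Playing a logarithmic derivative estimate against positivity on a projective model is in the spirit of~\cite{mcquillan}, and the rescaling of time is Painlev\'e's $\alpha$-method.

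\step{Derivations of valued fields.}
Let $K$ be an algebraically closed valued field whose valuation ring $\cO$ contains $\Q$. We call a $\Q$-subalgebra $B\subseteq\cO$ {\em closed} if it contains every $\zeta\in\cO$ such that
\begin{equation}\label{eq:simple}
p(\zeta)=0\quad\mbox{and}\quad|p'(\zeta)|=1\qquad\mbox{for some }p\in B[Z].
\end{equation}
The group of units of such a ring is $B^\times=\{b\in B:|b|=1\}$, and it contains all roots of its elements. A {\em pair} $(B,M)$ consists of a closed $B$ and a subgroup $M\subseteq K^*$ that contains all roots of its elements, with $B^\times\subseteq M$ and $M\cap\cO\subseteq B$. In any pair,
\begin{equation}\label{eq:nocancel}
a,b\in M\ \mbox{ and }\ |a+b|=\max(|a|,|b|)\quad\Longrightarrow\quad a+b\in M,
\end{equation}
as one sees by dividing by the larger term. Intersections and directed unions of pairs are pairs. We can therefore speak of the pair generated by prescribed elements of $B$ and of $M$, and each of its elements lies in the pair generated by finitely many of them.

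A finite set $\Theta$ of derivations of $K$ defines two pairs. The first is
\begin{equation}\label{eq:weakpair}
\big(\{z\in\cO:|\theta z|\le1\ \ \forall\theta\in\Theta\},\ \ \{z\in K^*:|\theta z|\le|z|\ \ \forall\theta\in\Theta\}\big).
\end{equation}
The second is $(B_\Theta,M_\Theta)$, where $B_\Theta$ is the union of the {\em finitely generated} $\Theta$-stable $\Q$-subalgebras of $\cO$, and
$$M_\Theta=\{z\in K^*:\theta z/z\in B_\Theta\ \ \forall\theta\in\Theta\}.$$
Both rings are closed because~\eqref{eq:simple} gives $\theta\zeta=-p^\theta(\zeta)/p'(\zeta)$, where $p^\theta$ is obtained by applying $\theta$ to the coefficients. In particular, if $\cR$ is $\Theta$-stable and $p\in\cR[Z]$, then $\cR[\zeta,1/p'(\zeta)]$ is $\Theta$-stable. Likewise, $\cR[z]$ is $\Theta$-stable if all $\theta z/z$ lie in $\cR$, so that $M_\Theta\cap\cO\subseteq B_\Theta$. The remaining conditions are immediate.

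\begin{lemma}\label{lem:alg}
Let $(B,M)$ be a pair and let $E$ be a subfield of $K$ with $E^*\subseteq M$. Then $M$ contains every nonzero element algebraic over $E$.
\end{lemma}

\begin{proof}
By Zorn's lemma we may take $E$ maximal, and we show that it is algebraically closed. If not, let $N\ge2$ be the least degree of an algebraic element outside $E$. Polynomials of degree less than $N$ split over $E$. Hence, for $z$ of degree $N$, the group $E(z)^*$ is generated by $E^*$ and the elements $z-a$ with $a\in E$, which also have degree $N$. To contradict maximality, it suffices to show that every $z$ of degree $N$ lies in $M$.

Let $p$ be the minimal polynomial of $z$. Among $0$ and the roots of $p'$, let $c\in E$ be nearest to $z$. Choose a root $\mu$ of an element of $E^*$ with $|\mu|=|z-c|$, and set $\zeta=(z-c)/\mu$. The nonzero coefficients of $p(c+\mu Z)$ lie in $M$. Dividing by a largest one, we obtain $q\in B[Z]$ of Gauss norm one with $q(\zeta)=0$. Since $|\zeta|=1$, some coefficient of positive degree has absolute value one, so $q'$ has Gauss norm one. By the choice of $c$, every root $\xi$ of $q'$ satisfies $|\zeta-\xi|\ge1$, and thus $|\zeta-\xi|=\max(1,|\xi|)$. It follows that $|q'(\zeta)|=1$. Hence $\zeta\in B^\times$ and $z-c\in M$. Finally $|z-c|\le|z|$, so either $c=0$ or~\eqref{eq:nocancel} applies to $z=c+(z-c)$. In both cases $z\in M$.
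\end{proof}

We now fix an algebraically closed subfield $K_0\subseteq K$, and assume that $K$ has a finite transcendence basis $y_1,\ldots,y_r$ over $K_0$. Let $\partial_i$ be the $K_0$-derivation $\partial/\partial y_i$ of $K$, and set $\|dz\|=\max_i|\partial_iz|$.

\begin{lemma}\label{lem:prep}
Let $r\ge1$, let $G\subset K^*$ be finite, and let $v_1,\ldots,v_r\in K$ satisfy $\|dv_i\|\le1$. After renumbering, there exist $r'<r$, $\sigma\in K^*$ and elements $y_j^*$, $j>r'$, of the algebraic closure $F$ of $K_0(y_1,\ldots,y_{r'})$ such that the following hold, with $u_j=(y_j-y_j^*)/\sigma$.
\begin{enumerate}
\item We have $\|dy_j^*\|\le1$, and $|\sigma|\,\|de\|\le|e|$ for all $e\in F$. Moreover $|z_0|\le|\sigma|\,\|dz_0\|$ for some $z_0\in K^*$.
\item Either {\rm(I)} $\sigma\in F$ and all $|u_j|<1$, or {\rm(II)} $r'=r-1$ and $\sigma=y_r-y_r^*$.
\item The pair $(B,M)$ generated by $F^*\cup\{\sigma\}\subseteq M$ and $u_j\in B$ satisfies $G\subseteq M$ and $v_i\in F+\sigma B$ for all $i$.
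\end{enumerate}
\end{lemma}

\begin{proof}
Add to $G$ the nonzero elements among the $v_i$ and the $\partial_jv_i$. By Lemma~\ref{lem:alg}, there is a finite set $G_0\subset K_0[y]\setminus\{0\}$ such that the group of any pair contains $G$ once it contains $G_0$. We include a nonconstant polynomial in $G_0$. Set
$$
\rho=\min\big\{|P/\partial^\beta P|^{1/|\beta|}: P\in G_0,\ \beta\ne0,\ \partial^\beta P\neq0\big\},\qquad |P|_\rho=\max_\beta\rho^{|\beta|}|\partial^\beta P| ,
$$
where $\beta$ denotes a multi-index. Then $|P|_\rho=|P|$ for $P\in G_0$. Let the minimum be attained at $(P_0,\beta_0)$, and write $\partial^{\beta_0}=\partial_i\partial^{\beta_1}$. The nonzero polynomial $z_0=\partial^{\beta_1}P_0$ satisfies $|z_0|\le\rho\|dz_0\|$.

Let $\cQ$ be the set of $Q\in K_0[y]$ with $|Q|<\rho\|dQ\|=|Q|_\rho$. If $|P|<|P|_\rho$, then $P$ or one of its derivatives lies in $\cQ$. Indeed, take a shortest $\beta$ attaining $|P|_\rho$, and remove one differentiation from $\partial^\beta P$.

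Let $r_0\le r$ be the least integer such that, after renumbering, there are $Q_{r_0+1},\ldots,Q_r\in\cQ$ with
\begin{equation}\label{eq:det}
\big|\det(\partial_jQ_l)_{j,l>r_0}\big|=\prod_{l>r_0}\|dQ_l\|.
\end{equation}
The condition is empty for $r_0=r$. No element of $\cQ$ lies in $K_0[y_1,\ldots,y_{r_0}]$, since adjoining it would give a larger, block triangular, determinant of the same kind. Thus $\rho\|dP\|\le|P|$ on that ring. By Lemma~\ref{lem:alg}, applied to a pair of the form~\eqref{eq:weakpair},
\begin{equation}\label{eq:radius}
\rho\|de\|\le|e|\qquad\mbox{for all $e$ algebraic over }K_0(y_1,\ldots,y_{r_0}).
\end{equation}

\step{Case I: $r_0<r$.}
We take $r'=r_0$. In $Q_l$, replace $y_j$ by $y_j+\varpi\xi_j$ for $j>r'$, where $|\varpi|=\rho$, and divide by an element of absolute value $|Q_l|_\rho$. The resulting polynomials in $\xi$ have coefficients in $\cO$, constant terms in the maximal ideal, and a unit Jacobian determinant at $0$. By Hensel's lemma, the $Q_l$ have a common zero $y^*=(y_1,\ldots,y_{r'},y^*_{r'+1},\ldots,y_r^*)$ with $|y_j-y_j^*|<\rho$. Taylor's formula gives
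\begin{equation}\label{eq:taylor}
|P(y^*)-P|<|P|_\rho\qquad\mbox{for all nonzero }P\in K_0[y].
\end{equation}
Hence $|\partial_iQ_l(y^*)|\le\|dQ_l\|$, and the determinant in~\eqref{eq:det} keeps its absolute value at $y^*$. The zero is therefore nondegenerate, so $y_j^*\in F$. Implicit differentiation and Cramer's rule give $\|dy_j^*\|\le1$.

Both $P_0$ and $\partial^{\beta_0}P_0$ satisfy $|P|_\rho=|P|$. By~\eqref{eq:taylor} they keep their absolute values at $y^*$, so we can choose $\sigma\in F$ with $|\sigma|=\rho$. This proves items~1 and~2.

Let $\cO_F=\cO\cap F$. If $B_1$ is the smallest closed ring containing $\cO_F[u]$, then $(B_1,F^*B_1^\times)$ is a pair, so it equals $(B,M)$. For $P\in G_0$, expansion at $y^*$ shows that $P/P(y^*)$ is a polynomial in $u$ over $\cO_F$ with constant term one. Hence $G_0\subseteq M$, and so $G\subseteq M$. In particular $\partial_jv_i\in B$.

Let $I=\sum_ju_jB$. We claim that $B=\cO_F+I$, for which it suffices that $\cO_F+I$ be closed. Let $\zeta$ satisfy~\eqref{eq:simple} with $p=p_0+p_1$, where $p_0\in\cO_F[Z]$ and $p_1\in I[Z]$. Then $\zeta\in B$ and $|p_0(\zeta)|<1=|p_0'(\zeta)|$. Since $p_0$ splits over $F$, we can write $p_0=(Z-\zeta_0)q$ over $\cO_F$, with $|\zeta-\zeta_0|<1$ and $|q(\zeta)|=1$. Thus $\zeta-\zeta_0=-p_1(\zeta)/q(\zeta)\in I$, which proves the claim.

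Let $v$ be one of the $v_i$. By the claim, $v=b+e\psi$ with $b,e\in F$ and $\psi\in I$, and we can arrange that $|e|\ge|\sigma|$. Set $\eta=\sigma/e\in\cO_F$. It remains to show that $\psi\in\eta B$. For $j>r'$, the derivation $\delta_j=\sigma\partial_j$ is the $F$-derivation $\partial/\partial u_j$, and $\delta_j\psi=\eta\,\partial_jv$. The union of the finitely generated $\Q$-subalgebras of $B$ stable under the $\delta_j$ is closed and contains $\cO_F[u]$, so it equals $B$. Take one such subalgebra containing $\eta$, the $u_j$, the $\partial_jv$ and the coefficients of an expression $\psi=\sum\psi_ju_j$. Inverting its elements of absolute value one gives a noetherian local ring $\cR\subseteq B$, stable under the $\delta_j$.

Let $I_0=\sum u_j\cR$. The derivation $\sum u_j\delta_j$ preserves $\eta\cR$, sends $\psi$ into $\eta\cR$, and acts on $I_0^N/I_0^{N+1}$ as multiplication by $N$. Therefore, for $N\ge1$, $\psi\in\eta\cR+I_0^N$ implies $\psi\in\eta\cR+I_0^{N+1}$. Krull's intersection theorem gives $\psi\in\eta\cR$, as required.

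\step{Case II: $r_0=r$.}
Now~\eqref{eq:radius} holds on all of $K$. Renumber so that $|z_0|\le\rho|\partial_rz_0|$, and take $r'=r-1$. The ratio $\partial_rz_0/z_0$ is a sum of terms $1/(y_r-a)$ with $a\in F$, so there is $y_r^*\in F$ such that $\sigma=y_r-y_r^*$ satisfies $|\sigma|\le\rho$. Applying~\eqref{eq:radius} to $\sigma$ gives $|\sigma|=\rho$ and $\|dy_r^*\|\le1$. This proves items~1 and~2.

Applying~\eqref{eq:radius} to $\sigma-e$, with $e\in F^*$, gives $|\sigma-e|\ge|\sigma|$. Thus $\sigma-e\in M$ by~\eqref{eq:nocancel}. Hence $F(\sigma)^*\subseteq M$, and $(B,M)=(\cO,K^*)$ by Lemma~\ref{lem:alg}.

Finally, suppose that $v=v_i$ is not in $F$. Then $K$ is algebraic over $F(v)$ and $\partial_rv\ne0$. By Lemma~\ref{lem:alg}, $\sigma$ lies in the group of the pair generated by $F^*$ and finitely many elements $v-b$, with $b\in F$. Among these, choose $b$ with $|v-b|$ least. The derivation $\theta=(v-b)(\partial_rv)^{-1}\partial_r$ satisfies $|\theta z|\le|z|$ on the generators. Since~\eqref{eq:weakpair} is a pair, $|\theta\sigma|\le|\sigma|$. This reads $|v-b|\le|\sigma||\partial_rv|\le|\sigma|$, and so $v\in F+\sigma B$.
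\end{proof}

\begin{lemma}\label{lem:stable}
Let $D=\sum v_i\partial_i$ satisfy $|Dz|\le|z|$ for all $z\in K$, and $\|dv_i\|\le1$ for all $i$. Then, for every $z\in K^*$, the element $Dz/z$ lies in a finitely generated $D$-stable $\Q$-subalgebra of $\cO$.
\end{lemma}

\begin{proof}
We prove the following stronger statement by induction on $r$: for every finite $G\subset K^*$, there is $\sigma\in K^*$ such that
\begin{enumerate}
\item[$(i)$] $G\cup\{\sigma\}\subseteq M_\Theta$, where $\Theta=\{D,\sigma\partial_1,\ldots,\sigma\partial_r\}$;
\item[$(ii)$] if $r\ge1$, then $|z_0|\le|\sigma|\,\|dz_0\|$ for some $z_0\in K^*$.
\end{enumerate}

\step{Base case $r=0$.} Here $D=0$, and we take $\sigma=1$.

\step{Inductive step for $r\ge1$.}
Apply Lemma~\ref{lem:prep}, which gives $(ii)$. Set $\delta_i=\sigma\partial_i$, and write $v_i=b_i+\sigma c_i$ with $b_i\in F$ and $c_i\in B$. We first check that the derivation $D'=\sum_{i\le r'}b_i\partial_i$ of $F$ satisfies the hypotheses of the Lemma.

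In both cases $\|d\sigma\|\le1$, and $\delta_iu_j=\partial_iy_j-\partial_iy_j^*-u_j\partial_i\sigma\in\cO$. The pair~\eqref{eq:weakpair} defined by the $\delta_i$ thus contains the generators of $(B,M)$. Hence $|\sigma|\,\|dc_i\|\le1$, and so $\|db_i\|\le1$. Moreover,
\begin{equation}\label{eq:close}
|De-D'e|\le|\sigma|\,\|de\|\le|e|\qquad\mbox{for }e\in F,
\end{equation}
so $|D'e|\le|e|$.

For $j>r'$, we have $b_j-D'y_j^*=-\sigma c_j+D(y_j-y_j^*)+(D-D')y_j^*$. By~\eqref{eq:close}, this element of $F$ has absolute value at most $|\sigma|$, so it lies in $\sigma B$. After changing $c_j$, we can assume that $b_j=D'y_j^*$.

Extend each $K_0$-derivation $\theta$ of $F$ to the derivation $\tilde\theta$ of $K$ that kills the $u_j$ in Case~I, and kills $\sigma$ in Case~II. In both cases, $\tilde\theta y_j=\theta y_j^*+u_j\tilde\theta\sigma$ for $j>r'$. Evaluating on $y_1,\ldots,y_r$, we find
\begin{equation}\label{eq:decomp}
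\begin{aligned}
\delta_i&=\sigma\tilde\partial_i-\sum_{j>r'}\big(\partial_iy_j^*+u_j\tilde\partial_i\sigma\big)\delta_j\qquad(i\le r'),\\
D&=\tilde D'+\sum_{i=1}^rc_i\delta_i-\frac{\tilde D'\sigma}{\sigma}\sum_{j>r'}u_j\delta_j .
\end{aligned}
\end{equation}
The coefficients of the $\delta$'s on the right lie in $B$. Choose a finite set $G'\subset F^*$, containing $\sigma$ in Case~I, such that the pair generated by $G'$, $\sigma$ and the $u_j$ has these coefficients in its ring and has $G$ in its group. The induction hypothesis for $F$, $D'$ and $G'$ provides $\sigma'\in F^*$. Let
$$\Theta'=\{\tilde D'\}\cup\{\sigma'\tilde\partial_i:i\le r'\}\cup\{\delta_j:j>r'\}.$$
The $\delta_j$ with $j>r'$ vanish on $F$, so $G'\cup\{\sigma'\}\subseteq M_{\Theta'}$. For $\theta\in\Theta'$ we have $\theta u_j\in\{0,1\}$, and in Case~II also $\theta\sigma/\sigma\in\{0,1\}$. Thus $u_j\in B_{\Theta'}$ and $\sigma\in M_{\Theta'}$. It follows that $G\subseteq M_{\Theta'}$ and that the coefficients above lie in $B_{\Theta'}$.

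If $r'\ge1$, item $(ii)$ for $\sigma'$ and item~1 of Lemma~\ref{lem:prep} give $|\sigma|\le|\sigma'|$, so $\sigma/\sigma'\in B_{\Theta'}$. By~\eqref{eq:decomp}, every element of $\Theta$ is then a combination of elements of $\Theta'$ with coefficients in $B_{\Theta'}$; this also holds if $r'=0$. A $\Theta'$-stable algebra containing these finitely many coefficients is $\Theta$-stable. Hence $B_{\Theta'}\subseteq B_\Theta$ and $M_{\Theta'}\subseteq M_\Theta$, which proves $(i)$.
\end{proof}

\step{The poles of the Lie derivatives.}
We return to $f$ and $h$ as in Theorem~\ref{th:gap}, and write $D=\cL_f$. Let $\cA=\C[h_0,h_1,\ldots]\subseteq\C[x]$, and let $L$ be its field of fractions. Let $r\ge1$ be the largest integer such that $h_0,\ldots,h_{r-1}$ are algebraically independent, and let $\Psi(h_0,\ldots,h_r)=0$ be an irreducible relation. Denote by $\Psi_j\in\cA$ the partial derivatives of $\Psi$ evaluated at $(h_0,\ldots,h_r)$. Then $\Psi_r\ne0$, and
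$$
dh_r=\sum_{j<r}a_j\,dh_j,\qquad\mbox{where }a_j=-\Psi_j/\Psi_r .
$$
The ring $\C[h_0,\ldots,h_r,1/\Psi_r]$ is therefore $D$-stable, and equals $\cA[1/\Psi_r]$.

\begin{lemma}\label{lem:poles}
There is a finite set $S\subset\cA\setminus\{0\}$ such that every real-valued non-archimedean absolute value on $L$, trivial on $\C$, satisfies
$$
|h_k/h|\le\nu_S^{\,k}\ \mbox{ for all }k\ge0,\quad\mbox{where }\ \nu_S=\max\Big(1,\ \max_{p\in S}|Dp/p|,\ \max_{j<r}|a_j|^{1/(r-j)}\Big).
$$
\end{lemma}

\begin{proof}
Suppose not. For each finite $S$, choose an absolute value $|\cdot|_S$ that violates the conclusion, and compute $\nu_S$ with it. Let $\lambda$ be an indeterminate, $K$ an algebraic closure of $L(\lambda)$, and $K_0$ the algebraic closure of $\C(\lambda)$ in $K$. Extend $D$ to $K$ by $D\lambda=0$. Extend $|\cdot|_S$ to $L(\lambda)$ by $|\sum p_j\lambda^j|_S=\max_j|p_j|_S\,\nu_S^{-j}$, and then in any way to $K$.

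Take an ultrafilter on the set of all $S$ such that each nonzero $p\in\cA$ belongs to almost all $S$. Then
$$\cO=\{z\in K:|z|_S\le1\mbox{ for almost all }S\}$$
is a valuation ring of $K$ containing $\C$. We apply Lemma~\ref{lem:stable} to $\lambda D$ and the valuation defined by $\cO$.

If $p\in\cA[\lambda]$, then $|\lambda Dp|_S\le|p|_S$ as soon as $S$ contains the nonzero coefficients of $p$. Thus $|\lambda Dz|\le|z|$ on $L(\lambda)$, and on $K$ by Lemma~\ref{lem:alg}. Take the transcendence basis $y_{j+1}=\lambda^jh_j$, $0\le j<r$. We have $\lambda Dy_j=y_{j+1}$ for $j<r$, while the partial derivatives of $\lambda Dy_r=\lambda^rh_r$ are the elements $\lambda^{r-j}a_j$ of $\cO$. Both hypotheses hold.

Hence $\lambda Dh/h$ lies in a finitely generated $\lambda D$-stable $\Q$-algebra $\cR\subseteq\cO$. By induction, $\lambda^kh_k/h\in\cR$ for all $k$. For some $S$, the finitely many generators of $\cR$ all satisfy $|\cdot|_S\le1$. Then $|h_k/h|_S\le\nu_S^k$ for all $k$, a contradiction.
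\end{proof}

\step{Functions of type zero.}
Let $\langle\cdot\rangle_T$ denote the area mean over the disc $|s|\le T$. We call a meromorphic function $b$ on $\C$ {\em small} if $\langle|b|^\vartheta\rangle_T\to0$ as $T\to\infty$ for some $\vartheta>0$, and hence for all smaller $\vartheta>0$. Linear combinations and products of small functions are small, the latter by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:small}
If $\phi\in\cE$ is nonzero, then $\phi'/\phi$ and all its derivatives are small. If $\phi_1,\ldots,\phi_r\in\cE$ are linearly independent solutions of an equation $\phi^{(r)}=\sum_{j<r}\bar a_j\phi^{(j)}$ with meromorphic coefficients, then the $\bar a_j$ are small.
\end{lemma}

\begin{proof}
Since negative powers of $s$ are small, we can assume that $\phi(0)=1$. Let $M_T=\max_{|s|\le4T}\log|\phi|$, which is $o(T)$. By Jensen's formula, $\phi$ has $o(T)$ zeros $z$ with $|z|\le2T$. On $|s|\le2T$, write $\phi=e^\psi\prod_z(1-s/z)$ with $\psi(0)=0$. The product has modulus at least one on $|s|=4T$, so $\operatorname{Re}\psi\le M_T$ by the maximum principle. The Borel--Carath\'eodory and Cauchy inequalities give $|\psi^{(j)}|\le C_jM_T/T^j$ on $|s|\le T$. For $j\ge1$, we thus have on that disc
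$$
|(\log\phi)^{(j)}(s)|^{1/j}\le o(1)+C'_j\sum_z|s-z|^{-1}.
$$
As $\langle|s-z|^{-1}\rangle_T\le2/T$, the first statement follows.

Let $W_l\in\cE\setminus\{0\}$ be the Wronskian of $\phi_1,\ldots,\phi_l$, with $W_0=1$. The operator of the equation has the classical factorization $(\frac{d}{ds}-b_r)\cdots(\frac{d}{ds}-b_1)$, where $b_l=W_l'/W_l-W_{l-1}'/W_{l-1}$. The $\bar a_j$ are therefore polynomials without constant term in the $b_l$ and their derivatives, and so they are small.
\end{proof}

We can now prove the Proposition.

\begin{proof}[Proof of Proposition~\ref{prop:arc}]
Take $S$ from Lemma~\ref{lem:poles} and set $N=r!$. Let $w=(w_0,\ldots,w_l)$ list the functions $w_0=1$, $(Dp/p)^N$ for $p\in S$, and $a_j^{N/(r-j)}$ for $j<r$. From here on, $|\cdot|$ and $\|\cdot\|$ are the usual modulus and Euclidean norm.

\step{A point at infinity.}
By resolution of singularities, there is a smooth projective variety $X$ with function field $L$ such that $[w_0:\cdots:w_l]$ is a morphism on $X$, and the pullback $H$ of the zeroth coordinate hyperplane has smooth irreducible components. The multiplicity of $H$ along a prime divisor $Y$ is $-\min_i\ord_Yw_i$. Let $\kappa_k\ge0$ be the least rational number with
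$$\operatorname{div}(h_k/h)+\kappa_kH\ge0.$$
By Lemma~\ref{lem:poles}, $\kappa_k$ exists and $\kappa_k\le k/N$. The $\kappa_k$ are unbounded, since otherwise all the $h_k/h$ would be sections of one line bundle on $X$, and would span a finite-dimensional space.

For $\kappa_k>0$, set
$$\chi_k=\frac1{\kappa_k}\log|h_k/h|-\log\|w\|.$$
If $\pi$ is a local equation of $H$ and $e$ is a denominator of $\kappa_k$, then
\begin{equation}\label{eq:local}
\chi_k=\frac1{e\kappa_k}\log\big|\pi^{e\kappa_k}(h_k/h)^e\big|-\log\|\pi w\|.
\end{equation}
The first term is plurisubharmonic, and the second is continuous, finite and independent of $k$. Thus $\chi_k$ is a continuous function $X\to[-\infty,\infty)$. By the minimality of $\kappa_k$, its maximum $\mu_k$ on $\supp H$ is finite.

Take a sequence of indices along which $\kappa_k\to\infty$. If $\chi_k-\mu_k$ tended pointwise to $-\infty$ on $\supp H$, Hartogs' lemma on each component would make the convergence uniform, although each of these functions has maximum zero. Hence there are $z_\infty\in\supp H$, a constant $C$, and an infinite set $\mathcal K$ of indices along which $\kappa_k\to\infty$, such that
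\begin{equation}\label{eq:nearmax}
\chi_k(z_\infty)\ge\mu_k-C\qquad\mbox{for }k\in\mathcal K .
\end{equation}

\step{An arc of initial states.}
Choose a nonzero multiple $q\in\cA$ of $h\,\Psi_r\prod_{p\in S}p$ such that $\operatorname{Spec}\cA[1/q]$ is an open subset of $X$. By an {\em arc} we mean a $\C$-algebra homomorphism $\varphi:\cA[1/q]\to\C((\eps))$. It has a limit point $z_\varphi\in X$, and $n_\varphi=-\min_i\ord\varphi(w_i)\ge0$ is the order along $\varphi$ of a local equation of $H$. In particular, $z_\varphi\in\supp H$ if and only if $n_\varphi>0$. The definition of $\kappa_k$ and~\eqref{eq:local} give
\begin{equation}\label{eq:arc}
\ord\varphi(h_k/h)\ge-\kappa_kn_\varphi,\qquad
\chi_k(z_\varphi)=\frac1{\kappa_k}\log|c|-\log\|\hat w\|,
\end{equation}
the latter for $\kappa_k>0$. Here $c$ is the coefficient of $\eps^{-\kappa_kn_\varphi}$ in $\varphi(h_k/h)$, and $\hat w\ne0$ is the coefficient of $\eps^{-n_\varphi}$ in $\varphi(w)$.

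After renumbering the $x_i$, the minor $\Delta=\det(\partial h_{j-1}/\partial x_i)_{1\le i,j\le r}$ is nonzero. The map $\{q\Delta\ne0\}\subseteq\C^n\to X$ is dominant, so the closure of its graph in $\mathbb P^n\times X$ has a point above $z_\infty$. Take a curve through that point which meets the graph. A branch of it gives a meromorphic germ $\gamma$ with $(q\Delta)(\gamma)\not\equiv0$ whose image in $X$ tends to $z_\infty$. We regard $\gamma$ as an arc. After replacing $\eps$ by $\eps^N$, we have $n_\gamma=Nm$ for an integer $m\ge1$. With $j_0=\ord h(\gamma)$, it follows from~\eqref{eq:arc} that
\begin{equation}\label{eq:order}
\ord h_k(\gamma)\ge j_0-mk\qquad\mbox{for all }k.
\end{equation}

For a large integer $j_1$ and any $\xi\in\C^n$, the arc $\gamma+\eps^{j_1}\xi$ has the same values of $n_\gamma$ and $j_0$, so it also satisfies~\eqref{eq:order}. Taking the terms linear in $\xi$, we get $\ord(\partial h_k/\partial x_i)(\gamma)\ge j_0-j_1-mk$. Therefore the series
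$$
\eta_0=\sum_{k\ge0}\eps^{mk}h_k(\gamma)\frac{s^k}{k!},\qquad
\eta_i=\sum_{k\ge0}\eps^{mk}\frac{\partial h_k}{\partial x_i}(\gamma)\frac{s^k}{k!}\quad(1\le i\le n)
$$
belong to $\C[[s]]((\eps))$. {\em Assume that the Proposition fails for these $\gamma$ and $m$.} This means that $\eta_0,\ldots,\eta_n\in\cE((\eps))$.

\step{The rescaled flow.}
The formula $\Phi(p)=\sum_k\eps^{mk}(D^kp)(\gamma)s^k/k!$ defines a ring homomorphism on $\cA$. It satisfies $\Phi(h)=\eta_0$ and $\Phi(Dp)=\eps^{-m}\Phi(p)'$, where the prime is $d/ds$. Hence $\Phi(\cA)\subseteq\cE((\eps))$. When $\Phi(p)\ne0$, we write $\bar p\in\cE$ for its lowest nonzero coefficient. Since $q(\gamma)\neq0$, we have $\Phi(q)\ne0$, and $\Phi$ extends to $\cA[1/q]$ with values in $\cE[1/\bar q]((\eps))$. For $p\in S$,
\begin{equation}\label{eq:logder}
\Phi(Dp/p)=\eps^{-m}\big(\bar p'/\bar p+O(\eps)\big).
\end{equation}

To treat the $a_j$, apply the ring homomorphism $e^{tD}:\C[x]\to\C[x][[t]]$ to the relation $\Psi=0$, differentiate with respect to $x_i$, and substitute $x=\gamma(\eps)$ and $t=\eps^ms$. We obtain the variational equation
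\begin{equation}\label{eq:var}
\eta_i^{(r)}=\sum_{j<r}\eps^{m(r-j)}\Phi(a_j)\,\eta_i^{(j)},\qquad 1\le i\le r.
\end{equation}
The Wronskian of $\eta_1,\ldots,\eta_r$ is nonzero, since at $s=0$ it is $\Delta(\gamma)$ times a power of $\eps$. Among the bases of their $\C((\eps))$-span that lie in $\cE[[\eps]]$, take one whose Wronskian has least order in $\eps$. Its values $\phi_1,\ldots,\phi_r\in\cE$ at $\eps=0$ are linearly independent, for otherwise we could divide a combination by $\eps$ and lower the order. The Wronskian of the $\phi_i$ is thus nonzero. Cramer's rule, applied to~\eqref{eq:var} in this basis, gives
\begin{equation}\label{eq:coeff}
\Phi(a_j)=\eps^{-m(r-j)}\big(\bar a_j+O(\eps)\big),\qquad\mbox{where }\ \phi_i^{(r)}=\sum_{j<r}\bar a_j\phi_i^{(j)} .
\end{equation}

By~\eqref{eq:logder}, \eqref{eq:coeff} and Lemma~\ref{lem:small}, we have $\Phi(w)=\eps^{-Nm}(\bar w+O(\eps))$, where every entry of $\bar w$ is small. This includes $\bar w_0$, which is zero because $m\ge1$. By the concavity of the logarithm, for $\vartheta>0$ small enough,
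\begin{equation}\label{eq:down}
\langle\log\|\bar w\|\rangle_T\le\vartheta^{-1}\log\langle\|\bar w\|^\vartheta\rangle_T\longrightarrow-\infty\qquad\mbox{as }T\to\infty.
\end{equation}

\step{The maximum principle.}
For $s\in\C$ with $\bar q(s)\ne0$, evaluating the coefficients of $\Phi$ at $s$ gives an arc $\Phi_s$, with $n_{\Phi_s}\le Nm$. By~\eqref{eq:order}, $\Phi(h)$ has order $j_0$ and $\bar h(0)\ne0$.

Let $k\in\mathcal K$. Since $\chi_k(z_\infty)$ is finite, \eqref{eq:arc} shows that $h_k(\gamma)$, which is the value of $\Phi(h_k)$ at $s=0$, has order exactly $j_0-Nm\kappa_k$. On the other hand, whenever $\bar q(s)\ne0$,
$$\ord\Phi_s(h_k)\ge j_0-\kappa_kn_{\Phi_s}\ge j_0-Nm\kappa_k .$$
Hence $\Phi(h_k)$ has order $j_0-Nm\kappa_k$, and $\bar h_k(0)\ne0$. If $\bar q(s)\bar h_k(s)\ne0$, both inequalities are equalities. Then $n_{\Phi_s}=Nm>0$, so the limit point of $\Phi_s$ lies in $\supp H$, where $\chi_k\le\mu_k$. Applying~\eqref{eq:arc} to $\Phi_s$ and to $\gamma$, and using~\eqref{eq:nearmax}, we get for almost all $s$
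$$
\frac1{\kappa_k}\log\left|\frac{\bar h_k(s)}{\bar h(s)}\right|-\log\|\bar w(s)\|\ \le\ \mu_k\ \le\ \frac1{\kappa_k}\log\left|\frac{\bar h_k(0)}{\bar h(0)}\right|+C',
$$
where $C'$ depends only on $C$ and $\gamma$. Average over $|s|\le T$. Since $\log|\bar h_k|$ is subharmonic, $\log|\bar h_k(0)|\le\langle\log|\bar h_k|\rangle_T$, and so
$$
\langle\log\|\bar w\|\rangle_T\ \ge\ -C'-\frac1{\kappa_k}\Big(\langle\log|\bar h|\rangle_T-\log|\bar h(0)|\Big).
$$
Letting $k\to\infty$ in $\mathcal K$ gives $\langle\log\|\bar w\|\rangle_T\ge-C'$ for every $T$. This contradicts~\eqref{eq:down}.
\end{proof}

The main results now follow.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Take $\gamma,m,j,\Lambda$ and $c_k$ from Proposition~\ref{prop:arc}, and fix $c>0$ with $c<\limsup|c_k|^{1/k}$. Choose an integer $b\ge1$ such that $|\gamma_i(\eps)|\le|\eps|^{-b}$ for all $i$ and small $\eps\ne0$. Let $d=\deg f$, and choose $\alpha>0$ with $(d+1)\alpha<m/b$.

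If $c_k\ne0$, then $j\ge mk-b\deg h_k$. This occurs for infinitely many $k$, which proves item~1.

For large $R$, Cauchy's inequality on the circle $|\eps|=R^{-1/b}$ gives
$$|c_k|\le R^{-(mk-j)/b}\|\Lambda h_k\|_R\le R^{-(mk-j)/b}\|h_k\|_{2R}.$$
Hence $\limsup_k\|h_k\|_{2R}^{1/k}\ge cR^{m/b}$. Suppose that $\tau_h<R^\alpha$ on a subset of $[-R,R]^n$ of relative volume greater than $R^{-\alpha}$. Then, for some constant $C_R$, the set where $|h_k|\le C_RR^{\alpha k}$ for all $k$ has relative volume at least $R^{-\alpha}$. Since $\deg h_k\le\deg h+dk$, inequality~\eqref{eq:remez} yields
$$cR^{m/b}\le(4n5^n)^dR^{(d+1)\alpha}.$$
This is false for large $R$, which proves item~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
A super-linearization is a global bounded embedding. Conversely, given such an embedding, differentiate the identity of Definition~\ref{def:bounded} at $t=0$. For $k\ge1$,
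\begin{equation}\label{eq:jets}
(\cL_f+u\cL_g)^kx=\Pi A_\ell^{k-1}\big(A_\ell\iota(x)+E_\ell\big)+u\,\Pi A_\ell^{k-1}B_\ell .
\end{equation}
Taking $u=0$ shows that $\tau_{x_i}\le\|A_\ell\|$ on $\R^n$. By Theorem~\ref{th:gap}, the space $V$ spanned by $1$ and all the $\cL_f^kx_i$ is finite-dimensional.

By~\eqref{eq:jets}, $(\cL_f+u\cL_g)^kx$ differs from $\cL_f^kx$ by a constant, for every $k\ge0$. Applying $\cL_f+u\cL_g$ once more and comparing with~\eqref{eq:jets} for $k+1$, we find $\cL_g\cL_f^kx=\Pi A_\ell^kB_\ell$. Thus $\cL_fV\subseteq V$ and $\cL_gV\subseteq\R$. Complete $1,x_1,\ldots,x_n$ to a basis of $V$ by a vector $p$ of polynomials. Then $(x,p(x))$ obeys one affine control system along all trajectories of~\eqref{eq:sys}, whatever the control. This is a super-linearization.

Let now $g=0$. We have just seen that a global bounded embedding implies condition~1 and $\dim V<\infty$, and hence condition~2. Conversely, either condition implies $\dim V<\infty$ by Theorem~\ref{th:gap}, and a basis of $V$ gives a super-linearization as above.
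\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spaces}]
In item~1, a polynomial $h$ in the space satisfies $|\cL_f^kh(x)|\le C_x\|\cL_f\|^k\|h\|$. Thus $\tau_h$ is bounded, and Theorem~\ref{th:gap} applies. In item~2, we have $\tau_h\le\omega$. By Theorem~\ref{th:gap}, all the signals solve one linear differential equation with constant coefficients. A solution that is bounded on $\R$ is a combination of the exponentials given by the imaginary characteristic roots.
\end{proof}

\section{Summary and outlook}

For polynomial systems on $\R^n$, infinitely many hidden observables give nothing new as long as the embedding is global and its generator is bounded. A polynomial vector field is either super-linearizable or far from being so: the degrees of its iterated Lie derivatives grow linearly along a subsequence, and the exponential type of most of its trajectories grows at least like a power of the initial state. Any global linear model of a vector field of the second kind, from which the state is read by a bounded linear map, must have an unbounded generator.

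Three questions remain open here. The proof uses an ultrafilter, and gives no explicit value for the exponent $\alpha$. We have not treated bilinear embeddings. Finally, we do not know what happens when $\tau_h$ is finite everywhere but unbounded, as in~\eqref{eq:ex}. It is natural to ask whether the output must then satisfy a linear differential equation whose coefficients are polynomial first integrals.

\end{document}
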